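# A ONE-INDUCTION PROOF OF THE ERROR BOUND FOR POSTERIOR-BASED POSITIVE AND UNLABELED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior-based Positive and Unlabeled learning (postPU) trains a classifier from several subsets with different class probabilities. Its estimation error bound, like those of earlier PU methods, rests on three separate results: McDiarmid's inequality, symmetrization with a ghost sample, and the contraction lemma. In this paper, we replace all three by one short induction, which needs no ghost sample and no union bound. The proof is self-contained, gives smaller constants, and covers inaccurate posteriors. Further, we show that the postPU bound has a sign error. As printed, it is valid exactly when all sample weights are non-negative. We prove it in that case and, for arbitrary signs, with the smallest coefficients that make it true.

## 1 INTRODUCTION

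Positive and Unlabeled (PU) learning is commonly carried out by empirical risk minimization (ERM) with an unbiased risk estimator (du Plessis et al., 2014). The paper *Positive and Unlabeled Learning Incorporating Additional Posterior Probabilities*, called the source paper below, extends this approach to $m$ subsets. Its main guarantee is an estimation error bound (its Theorem 4). It also shows that class-balanced weights make the optimal classifier insensitive to errors in the posteriors (its Theorem 3).

Closely related bounds were given by Niu et al. (2016) for PU data, by Lu et al. (2019) for two unlabeled sets, and by Scott & Zhang (2020) and Tang et al. (2022) for many sets. The simplest earlier proof we know for such bounds is the textbook one (Bartlett & Mendelson, 2002; Mohri et al., 2012), which the source paper invokes in its Lemma 1. A martingale argument concentrates the uniform deviation around its mean (McDiarmid, 1989). Random exchanges with an independent ghost sample then introduce Rademacher signs. Finally, an induction over the samples removes the loss (Ledoux & Talagrand, 1991; Meir & Zhang, 2003).

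However, the last stage can do the work of all three. The step of Meir & Zhang (2003) compares two copies of the classifier, and a midpoint identity lets it act directly on a centered loss. The second copy of the data is then unnecessary, and concentration fits into the same induction. Our contributions are the following.

**A single induction**: We prove the error bound without citing any concentration, symmetrization or contraction theorem, or any lemma of the source paper.

**The exact statement**: We determine all coefficients for which a bound of the printed form is valid, and our proof covers all of them. The robustness theorem follows from the first step of the argument.

## 2 PRELIMINARIES: POSTERIOR-BASED PU LEARNING

Let $p^+$ and $p^-$ be the class-conditional distributions. For $i=1,\dots,m$, the subset $\mathcal X_i$ consists of $n_i$ samples $\boldsymbol x_{i,j}$ from $p_i=\pi_ip^++(1-\pi_i)p^-$. As in the source paper, all samples are independent, and the loss $l$ takes values in $[0,1]$ and is symmetric: $l(z,y^+)+l(z,y^-)=1$.

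For a real-valued classifier $g\in\mathcal G$, write $\ell_g(\boldsymbol x)=l(g(\boldsymbol x),y^+)$. The learning objective and the postPU risk estimator are

$$\mathcal R(g)=\tfrac12\mathbb E_{p^+}[\ell_g]+\tfrac12\mathbb E_{p^-}[1-\ell_g],\qquad 
\hat{\mathcal R}(g)=\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}\Big[\lambda_i^+\ell_g(\boldsymbol x_{i,j})+\lambda_i^-\big(1-\ell_g(\boldsymbol x_{i,j})\big)\Big].$$

This is the estimator analyzed in the source paper's Theorem 4, without the non-negative correction used in its implementation. Let $g^*$ and $\hat g$ minimize $\mathcal R$ and $\hat{\mathcal R}$ over $\mathcal G$. When the posteriors are known, the weights satisfy

$$\sum_i\lambda_i^+\pi_i=\sum_i\lambda_i^-(1-\pi_i)=\tfrac12,\qquad \sum_i\lambda_i^+(1-\pi_i)=\sum_i\lambda_i^-\pi_i=0.\tag{1}$$

The Rademacher complexity for the $i$th subset is

$$\mathfrak R_i=\mathbb E\sup_{g\in\mathcal G}\frac1{n_i}\sum_{j=1}^{n_i}\sigma_jg(\boldsymbol x_{i,j})\ \ge 0.$$

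Throughout, the letter $\sigma$ denotes uniform random signs, independent of each other and of everything else. As usual, suprema and minimizers are assumed measurable.

## 3 CLASS-BALANCED WEIGHTING

By symmetry of the loss, only the differences of the weights matter. Define

$$v_i=\lambda_i^+-\lambda_i^-,\qquad \kappa=\sum_iv_i\pi_i.$$

The weights are *class-balanced* if $\sum_iv_i=0$. Weights satisfying Eq. (1) are class-balanced with $\kappa=1/2$. Weights obtained by solving Eq. (1) with guessed posteriors are still class-balanced, although $\kappa$ may change.

**Theorem 1.** *For class-balanced weights, there is a constant $C$ such that*

$$\mathbb E\hat{\mathcal R}(g)=2\kappa\,\mathcal R(g)+C\quad\text{for all }g.\tag{2}$$

*Hence all class-balanced weights and posteriors with $\kappa>0$ yield the same optimal classifiers, namely the minimizers of $\mathcal R$.*

*Proof.* Since $\sum_iv_ip_i=\kappa(p^+-p^-)$, we have $\mathbb E\hat{\mathcal R}(g)-\sum_i\lambda_i^-=\kappa(\mathbb E_{p^+}\ell_g-\mathbb E_{p^-}\ell_g)=\kappa(2\mathcal R(g)-1)$. $\square$

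This gives the source paper's Theorem 3. That paper leaves its domain $D$ of posteriors unspecified, but its proof needs positive class coefficients $k^\pm$, both of which equal $\kappa$. By Eq. (2), positivity cannot be dropped. For two subsets the identity is known (Menon et al., 2015; van Rooyen et al., 2015; Charoenphakdee et al., 2019), and the calculation for $m$ subsets is the same.

## 4 THEORETICAL ANALYSIS

### 4.1 ESTIMATION ERROR BOUND

**Theorem 2.** *Let the loss be $\phi$-Lipschitz in its first argument, and let the weights be class-balanced with $\kappa>0$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$2\kappa\big[\mathcal R(\hat g)-\mathcal R(g^*)\big]\le 2\phi\sum_{i=1}^m|v_i|\,\mathfrak R_i+\sqrt{2\ln(1/\delta)\sum_{i=1}^m\frac{v_i^2}{n_i}}.\tag{3}$$

*Under Eq. (1), the factor $2\kappa$ equals $1$.*

The complete proof is in supplementary material A. Table 1 compares it with the textbook proof when the results cited by the latter are written out.

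Table 1: Steps needed for a proof from first principles.

| Step | Textbook proof | This proof |
|---|---|---|
| Inductions over the samples | two (concentration, contraction) | one |
| Ghost sample and random exchanges | yes | no |
| Comparison of two classifiers | yes | yes |
| Hoeffding's lemma and Markov's inequality | yes | yes |

**Origin of the ingredients:** The comparison of two classifiers, with an induction carrying an arbitrary offset, is due to Meir & Zhang (2003); see also Maurer (2016). Applying the lemma of Hoeffding (1963) to one variable at a time is the idea behind McDiarmid's inequality. Suprema that mix observed losses with Rademacher terms appear in the relaxations of Rakhlin et al. (2012). Centering the loss at $g^*$ is standard, and Scott & Zhang (2020) also obtain a deviation term with the sum inside the square root. The classical tools can give the constants in Eq. (3) as well. Our contribution is the shortcut in Eq. (6) and the resulting single induction, which we have not seen elsewhere.

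### 4.2 RECOVERING THE ORIGINAL STATEMENT

Under Eq. (1), Theorem 4 of the source paper asserts that, with probability at least $1-\delta$,

$$\mathcal R(\hat g)-\mathcal R(g^*)\le\sum_{i=1}^m4a_i\phi\,\mathfrak R_i+\sum_{i=1}^ma_i\sqrt{\frac{2\ln(4/\delta)}{n_i}},\tag{4}$$

where $a_i=\lambda_i^++\lambda_i^-$. With these coefficients the assertion is false in general.

**Illustration:** Take $m=2$, $\pi_1=1$ and $\pi_2=3/4$. Eq. (1) forces $\boldsymbol\lambda^+=(1/2,0)$ and $\boldsymbol\lambda^-=(-3/2,2)$, so $\boldsymbol a=(-1,2)$. For $\mathcal G=\{0\}$ and $n_2=16n_1$, the left side of Eq. (4) is zero and the right side is negative.

The error occurs in the source paper's Eq. (28a), which multiplies inequalities by weights that may be negative. The direct repair is $a_i=|\lambda_i^+|+|\lambda_i^-|$. The next theorem describes every possible repair of the coefficients.

**Theorem 3.** *Fix posteriors and weights satisfying Eq. (1), and real numbers $a_1,\dots,a_m$. Then Eq. (4) holds with probability at least $1-\delta$, for all distributions $p^\pm$, admissible losses, classes $\mathcal G$, sample sizes and $\delta\in(0,1)$, if and only if $a_i\ge|v_i|$ for every $i$.*

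Sufficiency follows from Theorem 2, because $\mathfrak R_i\ge0$ and $\sqrt{\sum_iv_i^2/n_i}\le\sum_i|v_i|/\sqrt{n_i}$. Necessity is proved in supplementary material B and plays no part in the proof of the bound.

In particular, Theorem 2 implies the repaired bound for all weights satisfying Eq. (1). Moreover, $\lambda_i^++\lambda_i^-\ge|v_i|$ holds exactly when both weights are non-negative. Thus Theorem 2 implies the printed bound for every fixed choice of weights for which that bound is valid.

## 5 CONCLUSIONS

The two guarantees of postPU follow from one linear identity and one induction over the samples. The identity gives robustness to inaccurate posteriors, and the induction gives the estimation error bound. The coefficient of each subset in that bound should be $|\lambda_i^+-\lambda_i^-|$, and no smaller coefficient is valid in Eq. (4).

## REFERENCES

Source paper. *Positive and Unlabeled Learning Incorporating Additional Posterior Probabilities.* Manuscript, authors not listed.

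P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

N. Charoenphakdee, J. Lee, and M. Sugiyama. On symmetric losses for learning from corrupted labels. *ICML*, 2019.

M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

N. Lu, G. Niu, A. K. Menon, and M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*, 2019.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

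A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning.* MIT Press, 2012.

G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *NeurIPS*, 2016.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

C. Scott and J. Zhang. Learning from label proportions: A mutual contamination framework. arXiv:2006.07330, 2020.

Y. Tang, N. Lu, T. Zhang, and M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. *ACML*, 2022.

B. van Rooyen, A. K. Menon, and R. C. Williamson. An average classification algorithm. Preprint, 2015.

# SUPPLEMENTARY MATERIALS

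## A PROOF OF THEOREM 2

For a function $F$ on $\mathcal G$, write $\sup F=\sup_{g\in\mathcal G}F(g)$.

**Lemma 1.** *Let $(f_k,u_k)$, $k=1,\dots,n$, be independent pairs of random real functions on $\mathcal G$. Suppose that, for constants $c_k$ and all $g,h\in\mathcal G$,*

$$|f_k(g)|\le c_k,\qquad |f_k(g)-f_k(h)|\le|u_k(g)-u_k(h)|.$$

*Then for every non-random $A:\mathcal G\to\mathbb R$,*

$$\ln\mathbb E\exp\sup\Big(A+\sum_{k=1}^n(f_k-\mathbb Ef_k)\Big)\le\mathbb E\sup\Big(A+2\sum_{k=1}^n\sigma_ku_k\Big)+\frac12\sum_{k=1}^nc_k^2.\tag{5}$$

Expectations average over the signs first. Evaluating at one fixed $g$ shows that each such average is bounded below by a constant. The expectations therefore exist in $(-\infty,\infty]$, and the remaining integrations may be done in any order.

*Proof.* **One sample:** Consider one pair $(f,u)$ and any non-random $B:\mathcal G\to\mathbb R$. The midpoint identity

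$$B+f-\mathbb Ef=\tfrac12(B+2f)+\tfrac12\mathbb E(B-2f)$$

gives the first inequality in

$$\begin{aligned}\mathbb E\sup(B+f-\mathbb Ef)&\le\tfrac12\mathbb E\big[\sup(B+2f)+\sup(B-2f)\big]\\&\le\tfrac12\mathbb E\big[\sup(B+2u)+\sup(B-2u)\big]=\mathbb E\sup(B+2\sigma u).\end{aligned}\tag{6}$$

For the second, note that the first bracket equals $\sup_{g,h}\{B(g)+B(h)+2|f(g)-f(h)|\}$, since $g$ and $h$ can be interchanged. This can only increase when $f$ is replaced by $u$.

**Induction:** For $n=0$, Eq. (5) is an equality. Let $n\ge1$, and assume that the right side of Eq. (5) is finite. Put

$$S=2\sum_{k<n}\sigma_ku_k,\qquad Y=\mathbb E_S\sup(A+S+f_n-\mathbb Ef_n),$$

so that $Y$ depends only on $f_n$. Condition on $f_n$ and apply the induction hypothesis with offset $A+f_n-\mathbb Ef_n$. This bounds the left side of Eq. (5) by

$$\ln\mathbb Ee^Y+\tfrac12\sum_{k<n}c_k^2.\tag{7}$$

Conditioning instead on $S$ and applying Eq. (6) with $B=A+S$ gives

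$$\mathbb EY\le\mathbb E\sup(A+S+2\sigma_nu_n)<\infty.\tag{8}$$

Since $|f_n|\le c_n$, the variable $Y$ lies within $c_n$ of the constant $\mathbb E\sup(A+S-\mathbb Ef_n)$. The second derivative of $\theta\mapsto\ln\mathbb Ee^{\theta Y}$ is the variance of $Y$ under the law reweighted by $e^{\theta Y}$, so it is at most $c_n^2$. Taylor's formula at $\theta=0$ gives Hoeffding's estimate

$$\ln\mathbb Ee^Y\le\mathbb EY+\tfrac12c_n^2.\tag{9}$$

Eqs. (7), (8) and (9) together give Eq. (5). $\square$

*Proof of Theorem 2.* List all samples as $\boldsymbol x_1,\dots,\boldsymbol x_n$, and set $w_k=v_i/n_i$ when $\boldsymbol x_k$ comes from $\mathcal X_i$. Write

$$\Delta=2\kappa[\mathcal R(\hat g)-\mathcal R(g^*)],\qquad M=2\phi\sum_i|v_i|\mathfrak R_i,\qquad s^2=\sum_kw_k^2=\sum_i\frac{v_i^2}{n_i}>0.$$

For $t>0$, the hypotheses of Lemma 1 hold with

$$f_k(g)=tw_k\big[\ell_{g^*}(\boldsymbol x_k)-\ell_g(\boldsymbol x_k)\big],\qquad u_k(g)=t\phi|w_k|\,g(\boldsymbol x_k),\qquad c_k=t|w_k|.$$

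By the definition of $\hat{\mathcal R}$ and Eq. (2),

$$\sum_k(f_k-\mathbb Ef_k)(g)=t\big[\hat{\mathcal R}(g^*)-\hat{\mathcal R}(g)\big]+2\kappa t\big[\mathcal R(g)-\mathcal R(g^*)\big],$$

which is at least $t\Delta$ at $g=\hat g$. Apply Lemma 1 with $A=0$, and bound the supremum on its right side by the sum of the suprema for the $m$ subsets. This yields $\ln\mathbb Ee^{t\Delta}\le tM+t^2s^2/2$. For $r>0$, Markov's inequality with $t=r/s^2$ gives

$$P(\Delta>M+r)\le e^{-r^2/(2s^2)}.$$

Taking $r=s\sqrt{2\ln(1/\delta)}$ proves Eq. (3). $\square$

## B PROOF OF NECESSITY IN THEOREM 3

**Construction:** Let $x\in\{-1,1\}$, and let $p^\pm$ have mean $\pm\varepsilon$, where $0\le\varepsilon\le1$. Take $\mathcal G=\{g_+,g_-\}$ with $g_\pm(x)=\pm x$. Use the ramp loss $l(z,y^\pm)=\min\{1,\max\{0,(1\mp z)/2\}\}$, for which $\phi=1/2$. Then $\mathcal R(g_\pm)=(1\mp\varepsilon)/2$, and $\mathfrak R_j\le n_j^{-1/2}$ by the Cauchy–Schwarz inequality. If $\bar x_j$ is the sample mean of $\mathcal X_j$, then

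$$T:=\hat{\mathcal R}(g_-)-\hat{\mathcal R}(g_+)=\sum_jv_j\bar x_j,\qquad\mathbb ET=\varepsilon.$$

On the event $T<0$, ERM selects $g_-$ and has estimation error $\varepsilon$.

**Lower bound:** Suppose that Eq. (4) is always valid. Fix an index $i$ and a number $b>0$, and let $\Phi$ be the standard normal distribution function. For large $N$, choose

$$n_i=N,\qquad n_j=N^2\ \ (j\ne i),\qquad\varepsilon=|v_i|b/\sqrt N,\qquad\delta=\Phi(-b)/2.$$

Let $Q_N$ be the right side of Eq. (4). We claim that $\varepsilon\le Q_N$ for all large $N$.

If $v_i=0$, the claim holds because the estimation error is non-negative. Otherwise, $\sqrt N\,T$ converges in distribution to $\mathcal N(|v_i|b,v_i^2)$. Indeed, the samples of $\mathcal X_i$ are bounded with variance tending to $1$, so the Lindeberg central limit theorem applies to them, while the other subsets contribute variance $\mathcal O(1/N)$. Hence $P(T<0)\to\Phi(-b)>\delta$, and the validity of Eq. (4) forces the claim.

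Multiplying the claim by $\sqrt N$ and letting $N\to\infty$ gives

$$|v_i|\,b\le2|a_i|+a_i\sqrt{2\ln\big(8/\Phi(-b)\big)}.$$

Divide by $b$ and let $b\to\infty$. Since $-\ln\Phi(-b)\sim b^2/2$, we obtain $|v_i|\le a_i$. $\square$
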